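# Asymptotic Simulation of Convergent Hierarchical Algorithms by Linkage-Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Ben-David showed that no linkage-based algorithm reproduces bisecting k-means on all inputs. We show that separations of this kind do not extend to large-sample limits at bounded densities with finite mean. For every representation independent, scale invariant hierarchical algorithm $G$, we construct one deterministic linkage function that is monotonic, representation independent, scale invariant and rich. Whenever the top levels of $G$ converge on i.i.d. samples from such a density, in any dimension, the top levels produced by the linkage function converge to the same limit. In particular, if the density also has a finite second moment and its successive optimal splits are unique, a linkage-based algorithm matches bisecting k-means at every fixed depth on all but $o(n)$ points. We also show that the result fails for worst-case Euclidean inputs of growing dimension, and that $o(n)$ cannot be replaced by zero.

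## 1. Introduction

A linkage-based algorithm scores two clusters using only the distances among their own points, and it never undoes a merge. A divisive algorithm sees the whole data set before its first decision. Ackerman and Ben-David (2016) made this contrast precise. They defined linkage-based algorithms for an arbitrary monotonic linkage function, and showed that every such algorithm disagrees with bisecting k-means on some input.

Their witness has four points. A user choosing between the two paradigms typically has a large sample and cares about its large clusters. For that user, the relevant strengthening would be that every linkage-based algorithm, on some distribution, disagrees with the stable clusters of bisecting k-means on a constant fraction of the sample. This looks plausible. To imitate bisecting k-means on uniform data in an interval, a bottom-up method must place its last merge at the midpoint, although it is told neither the endpoints nor the sample size.

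We show that, for bounded densities with finite mean, this strengthening is false. It is equally false for every other representation independent, scale invariant algorithm $G$ in place of bisecting k-means. We construct a linkage function whose dendrogram converges wherever that of $G$ does, and to the same limit (Theorem 6). The function depends only on $G$, and not on the distribution, the dimension, the sample size or the depth. On this class of distributions, then, being linkage-based places no restriction on what an algorithm can consistently estimate.

The theorem relaxes exact simulation in two ways: the input is random, and $o(n)$ points may be misplaced. We show that neither relaxation suffices alone (Theorems 20 and 21).

Our construction is an existence proof. It reads distances to very high precision, and we claim no rate of convergence.

## 2. Previous Work

The closest work is that of Ackerman and Ben-David (2016), which follows a characterization of partitional linkage-based clustering by Ackerman et al. (2010). We use their definitions and their four-point example, but do not rely on their characterization. Kuroda et al. (2026) study hierarchical versions of Kleinberg's axioms and show that uncountably many methods satisfy them. Cohen-Addad et al. (2019) and Charikar et al. (2019) give worst-case lower bounds for particular linkage functions under hierarchical objectives.

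Convergence was advocated as a basic requirement for clustering by von Luxburg and Ben-David (2005). Pollard (1981) proved it for k-means when the optimal centers are unique. For agglomerative methods, the general convergence results that we know concern single linkage and its variants, whose limits are determined by the support or by the level sets of the density (Hartigan, 1981; Carlsson and Mémoli, 2010; Chaudhuri and Dasgupta, 2010). We know of no earlier linkage function shown to converge to the 2-means partition without separation assumptions.

We borrow three ideas. Clustering a small subsample and extending the result by nearest neighbours appears in Bubeck and von Luxburg (2009). Using the random points themselves as the source of randomness for a deterministic rule is familiar from point process theory (Angel et al., 2011). Selecting a reliable estimate by its median distance to other estimates goes back to Nemirovsky and Yudin (1983).

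## 3. Definitions

A *data set* $(X,d)$ is a finite set with a symmetric function $d$ that vanishes on the diagonal and is positive elsewhere. The *length* of a pair $\{x,y\}$ is $d(x,y)$. A data set is *generic* if different pairs have different lengths. Subsets of $\mathbb R^D$ carry the Euclidean distance.

A *dendrogram* is a rooted binary tree with leaf set $X$, and we identify each node with the cluster of leaves below it. Its *depth-$j$ clustering* consists of the nodes at depth $j$ together with the leaves of smaller depth. This is a partition of $X$ into at most $2^j$ clusters.

For non-empty $V,V'\subseteq X$, let $W(V,V')$ be the minimum of $\mathbb E\,d(v,v')$ over all couplings of uniform points $v\in V$ and $v'\in V'$. In $\mathbb R^D$ this is the Wasserstein metric, which we also apply to arbitrary distributions with finite mean.

## 4. Hierarchical Algorithms, Linkage and Convergence

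All algorithms and linkage functions are assumed to be measurable on Euclidean inputs.

### 4.1 Hierarchical Algorithms

**Definition 1 (Hierarchical algorithm)** *A hierarchical algorithm $G$ assigns a dendrogram to every data set. It is representation independent (isometric data sets receive dendrograms that correspond under an isometry) and scale invariant. We write $G_j(X)$ for its depth-$j$ clustering.*

The construction runs $G$ only on generic data sets with at least three points, between which isometries are unique. An algorithm defined only for Euclidean data can be extended to other data by single linkage.

### 4.2 Linkage-Based Algorithms

**Definition 2 (Linkage function)** *A linkage function assigns a positive number $\ell(A,B)=\ell(B,A)$ to disjoint non-empty sets $A,B$ with a distance function on $A\cup B$. It is representation independent: its value is preserved by isometries that respect $\{A,B\}$. It is also monotonic: its value does not decrease when distances between $A$ and $B$ increase and the other distances stay fixed.*

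**Definition 3 (Execution)** *An execution of $\ell$ starts from singletons. At each step it finds the pairs of current clusters that minimize $\ell$, and merges a maximal family of disjoint such pairs.*

If the minimizing pairs never overlap, the execution is unique and is the one defined by Ackerman and Ben-David (2016, Definition 6). Their definition does not cover overlapping ties, which every linkage function meets on an equilateral triangle. Our results hold however these ties are resolved.

**Definition 4 (Admissible)** *A linkage function is admissible if it has the following properties.*

1. Scale invariance: *multiplying all distances by a positive constant does not change the set of executions.*
2. Richness: *for disjoint data sets $(X_i,d_i)$, there is a common extension of the $d_i$ under which every $X_i$ is a cluster in every execution.*

### 4.3 Convergence

A distribution $P$ on $\mathbb R^D$ is *regular* if it has a bounded density and a finite mean. A *hierarchy of depth $k$* for $P$ is a sequence $\mathcal P=(\mathcal P_0,\dots,\mathcal P_k)$ of measurable partitions of $\mathbb R^D$. We require that $\mathcal P_0=\{\mathbb R^D\}$, that every cell of $\mathcal P_{j-1}$ is the union of two cells of $\mathcal P_j$ (its *children*), and that all cells have positive probability.

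**Definition 5 (Convergence)** *Let $X_n$ consist of $n$ independent points from $P$. We say that $G$ converges to $\mathcal P$ at $P$ if, for all $j\le k$ and $\Gamma\in\mathcal P_j$,*
$$\frac1n\min_{V\in G_j(X_n)}|V\,\triangle\,(\Gamma\cap X_n)|\to0\quad\text{in probability.}$$
*A linkage function converges to $\mathcal P$ at $P$ if the same holds for the maximum of this quantity over its executions.*

## 5. Main Result

**Theorem 6** *For every hierarchical algorithm $G$ there is an admissible linkage function $\ell_G$ such that the following hold for every $D\geq 1$ and every regular distribution $P$ on $\mathbb R^D$.*

1. *With probability tending to one, $\ell_G$ has a unique execution on $X_n$.*
2. *For every $k\geq1$ and every hierarchy $\mathcal P$ of depth $k$, if $G$ converges to $\mathcal P$ at $P$, then so does $\ell_G$.*

The idea is to let a few small clusters survey the data before the rest of it is merged. Each very short pair obtains random bits from the ratio of two distances. It uses them to collect other short pairs from all over the sample. Monotonicity allows this, because a pair can be selected by its own length, which is not a between-cluster distance.

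The collected pairs have a convex hull containing most of the data. Within the hull monotonicity is no constraint, since a point cannot move inside it without getting closer to one of the collected points. The cluster can therefore absorb uniformly random points, run $G$ on them, and learn its own place in the limit hierarchy. It then absorbs the points around it. Finally, these clusters merge according to what they have learned.

### 5.1 The Linkage Function

A linkage function has no memory, so the state of a cluster must be recoverable from its internal distances.

Let $(Y,d)$ be generic with $|Y|\ge3$, and let $e=\{a,b\}\subseteq Y$ have length $\delta$. The *neighbour* $\nu(e)$ is the point of $Y\setminus e$ nearest to $e$. Name the points of $e$ so that $\rho=d(a,\nu(e))<d(b,\nu(e))$. Provided that $\rho/\delta\ge2^{16}$, put
$$N=\lfloor\rho/\delta\rfloor,\quad \theta=\rho/\delta-N,\quad L=\lfloor\log_2N\rfloor,\quad m=\lfloor\log_2L\rfloor,\quad T=L^2,\quad w=L^{30}\rho/N .$$
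Note that $\delta L^{30}\le w<2\delta L^{30}$.

Cut the binary expansion of $\theta$ into blocks of $N$ digits. Using a fixed enumeration of $\mathbb N^2$, regard the blocks as integers $\theta_{i,u}\in[0,2^N)$. The *address* of a length $t$ is $u=\lfloor2^Nt/\rho\rfloor$, and its $i$th *rank* is
$$h_i(t)=2^{-N}\Big(\theta_{i,u}+\frac u{u+1}\Big)\in[0,1).$$
Ranks are rational, and lengths with different addresses have different $i$th ranks.

A *location* over a set $Z$ is a probability vector $\pi$ on $Z$. Define
$$q_\pi(x)=\sum_z\pi_z\,d(x,z)^2-\frac12\sum_{z,z'}\pi_z\pi_{z'}\,d(z,z')^2,\qquad d_\pi(x)=\sqrt{\max(q_\pi(x),0)} .$$
We say that $x$ *occupies* $\pi$ if $q_\pi(x)\le0$. For Euclidean data, $q_\pi(x)=\|x-\sum_z\pi_zz\|^2$. In that case $x$ occupies some location exactly when it lies in the convex hull of $Z$, and for any location $\pi$ that it occupies, $d_\pi(\cdot)=d(x,\cdot)$.

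**Definition 7 (Kit)** *The items of $e$ in $Y$ are the following sets, in order.*

1. *The pair $e$, and then $\{\nu(e)\}$.*
2. *The $T$ anchors. The pool consists of the pairs in $Y\setminus e$ with length in $(w/\sqrt L,\,w]$. The $i$th anchor is the pair in the pool whose length minimizes $h_i$. Let $Z$ be the union of the anchors.*
3. *The $Tm$ draws $\{y_i\}$, for $T<i\le T+Tm$. Here $y_i$ minimizes $h_i(d(a,y))$ among the points $y\in Y\setminus e$ that occupy a location over $Z$.*

*The kit of $e$ in $Y$ is the longest initial sequence of items that exist, are uniquely determined and are pairwise disjoint. It is full if it includes all the items.*

We also use "kit" for the union of these items. Every item is defined as a minimizer, so kits are *hereditary*: if $Y'\subseteq Y$ contains the first $j\geq2$ items of the kit of $e$ in $Y$, then these are also the first $j$ items of its kit in $Y'$.

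**Definition 8 (State)** *The head of a generic cluster $A$ with $|A|\geq2$ is its shortest pair. The kit of $A$, when defined, is the kit of its head in $A$. We call $A$ partial if it equals its kit and the kit is not full, complete if its kit is full, and active if it is complete and $|A|\ge L^4$.*

Divide the draws of a full kit into $T$ consecutive *batches* of $m$ points. For a batch $S$ and $1\le j\le m$, we use the following notation.

- $\mathrm{nn}_S(x)$ is the point of $S$ nearest to $x$.
- $V_j(S)$ is the cluster of $G_j(S)$ containing $\mathrm{nn}_S(a)$.
- $\gamma_j(S)$ is the least value of $W$ between two different clusters of $G_j(S)$.

For batches $S,S'$ of the same kit or of different kits, the *agreement* $\alpha(S,S')$ is the largest $j\in\{0,\dots,\min(|S|,|S'|)\}$ such that
$$W(V_i(S),V_i(S'))\le\gamma_i(S)/2\quad\text{for all }1\le i\le j.$$
Let $\Delta_j(S,S')$ be the Hausdorff distance, with respect to $W$, between the families $G_j(S)$ and $G_j(S')$.

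**Definition 9 (Representative and territory)** *Consider a full kit, and break ties between batches by their order.*

*The $j$-score of a batch $S$ is the least $t$ such that $\Delta_j(S,S')\le t$ for more than $T/2$ batches $S'$. For each $1\le j\le m$, mark the $\lfloor2^{-j}T/10\rfloor$ batches of highest $j$-score. At least $0.9T$ batches remain unmarked. The representative is the unmarked batch $S$ that maximizes*
$$\max\{j:\alpha(S,S')\ge j\text{ for more than }T/2\text{ unmarked batches }S'\}.$$

*The territory is the set of locations $\pi$ over $Z$ such that, for at least $0.9T$ batches $S$, the point $\mathrm{nn}_S(a)$ is the unique minimizer of $d_\pi$ on $S$.*

Let $\delta(A)$ be the least length of a pair in $A$, with $\delta(A)=\infty$ for a singleton. We call $A$ *senior* to $B$ if $\delta(A)<\delta(B)$. Write $d_{\max}(A,B)=\max_{x\in A,y\in B}d(x,y)$.

**Definition 10 (The function $\ell_G$)** *If neither cluster is senior, or the senior one is not generic, let $\ell_G=d_{\max}$. Otherwise let $A$ be senior, and let all kit parameters be those of $A$. Let $s$ be the least distance from the head of $A$ to $B$, and put*
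$$\psi=1-1/\lceil2^{s/\delta}\rceil,\qquad g=\lfloor\log_2(2+s/\delta)\rfloor+\psi,$$
$$\ell_G(A,B)=\min\{d_{\max}(A,B),\ \delta\cdot\max(g,\beta)\}.$$
*Here $\beta$ is the least bid offered by the rules below, or $\infty$ if none applies.*

| Rule | Senior cluster $A$ | Cluster $B$ | Bid |
|---|---|---|---|
| R1 | a pair | a singleton | $0$ |
| R2 | partial, next item is the $i$th anchor | a pair of length $t\in(w/\sqrt L,w]$ | $L^{30}(2+h_i(t))$ |
| R3 | partial, next item is $\{y_i\}$ | a singleton occupying a location $\pi$ over $Z$ | $L^{30}(2+h_i(d_\pi(a)))$ |
| R4 | complete | a singleton occupying a location in the territory | $L^{45}+\psi$ |
| R5 | complete | not active | $L^{50}+\psi$ |
| R6 | complete | active | $L^{60}\,2^{\lfloor L^{1/(\alpha+2)}\rfloor}+\psi$ |

*In R6, $\alpha=\alpha(S,S')$, where $S$ and $S'$ are the representatives of $A$ and $B$.*

Only finitely many addresses occur in R3, so the least bid exists. Every value of $\ell_G$ is a rational multiple of a distance in $A\cup B$. In particular, like single linkage, $\ell_G$ takes algebraic values on algebraic distances, in line with the countable-range convention of Ackerman and Ben-David.

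### 5.2 The Linkage Function is Admissible

**Lemma 11** *The function $\ell_G$ is an admissible linkage function.*

**Proof** The definition refers only to distances and to outputs of $G$ on generic sets of $m\ge4$ points, so it is representation independent. Rescaling the distances changes no kit, agreement or bid, and does not change $g$. Hence $\ell_G$ is homogeneous of degree one, which gives scale invariance.

Increase the distances between $A$ and $B$. Seniority, states, kits, territories, representatives and the numbers $d_\pi(a)$ depend only on internal distances and are unchanged. The quantities $d_{\max}$, $\psi$ and $g$ do not decrease. For $x\in B$, the number $q_\pi(x)$ does not decrease, so $x$ occupies no new location. Values of $W$ between subsets of $A$ and subsets of $B$ do not decrease, so $\alpha$ does not increase. Thus $\beta$ does not decrease, and $\ell_G$ is monotonic.

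For richness, give all pairs of points from different $X_i$ the same length $t$. The linkage of two subsets of one $X_i$ is at most the diameter of $X_i$. The linkage of subsets of different $X_i$ tends to infinity with $t$, because $d_{\max}$ and $g$ do. For large $t$, every $X_i$ is therefore assembled before any merge joins two of them. ■

### 5.3 Short Pairs Have Disjoint Full Kits

Fix a regular $P$ with density $f$, and let $X=X_n=\{x_1,\dots,x_n\}$. From now on $n$ is large, and $c,C$ denote positive constants independent of $n$ that may change from line to line. "With high probability" means with probability tending to one. Put
$$\lambda=\log_2n,\qquad r=n^{-1/(2D)},\qquad\tau=r^4=n^{-2/D}.$$
A pair is *close* if its length is at most $\tau\lambda^{52}$, and *early* if its length is at most $\tau\lambda^{10}$.

We first define a region that the anchors will surround. Let $J=\lfloor\lambda^{1/(20D)}\rfloor$. Divide the cube of side $J^{1/(2D)}$ centered at the origin into $J^D$ equal cubes. Call one of them *heavy* if its probability is at least $J^{-D-1}$. The *core* $K$ is the union of the heavy cubes from which another heavy cube can be reached by a translation in each of the $2^D$ directions $(\pm1,\dots,\pm1)$.

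If a set $Z$ meets every heavy cube, then it meets every closed orthant based at any $x\in K$. No hyperplane then strictly separates $x$ from $Z$, so $K\subseteq\operatorname{conv}Z$.

In each direction there are at most $DJ^{D-1}$ diagonal lines of cubes, each with at most one last heavy cube. The heavy cubes outside $K$ therefore have total probability at most $CJ^{-1/2}$. The other cubes have total probability at most $1/J$. By Markov's inequality, the exterior of the large cube has probability at most $CJ^{-1/(2D)}$. Hence
$$P(K)\ge1-C\lambda^{-c}.\tag{1}$$

**Lemma 12** *With high probability $X$ is typical, meaning that the following hold.*

*(a) The diameter of $X$ is at most $2n^2$. The lengths of any two different pairs have an irrational ratio and differ by at least $n^{-2D-3}$.*

*(b) The shortest pair has length in $[\tau/\lambda,\tau\lambda]$. There are at most $\lambda^{11D}$ early pairs and at most $\lambda^{53D}$ close pairs.*

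*(c) The distance from each close pair to its neighbour lies in $[r^3,r]$. Different close pairs are more than $3r$ apart.*

*(d) For every $t\in[\tau\lambda^{28},\tau\lambda^{41}]$, at most $Cn^2t^D$ pairs have length at most $t$, and every heavy cube contains at least $\lambda^{-1/4}n^2t^D$ pairs with length in $(t\lambda^{-1/3},t]$.*

*(e) At least $n/2$ points lie in $K$. All but $o(n)$ points are within $1/\lambda$ of both points of some pair of length at most $\tau\lambda^2$.*

**Proof** The expected number of pairs of length at most $t$ is at most $Cn^2t^D$. Let $Q$ be a cube of side at least $t$. Divide it into at most $C\operatorname{vol}(Q)/t^D$ subcubes of diameter at most $t$. By Cauchy–Schwarz, the expected number of such pairs inside $Q$ is at least
$$c\,n^2t^D\,P(Q)^2/\operatorname{vol}(Q).\tag{2}$$
Disjoint pairs are independent. So for either count the variance is at most $1+Cnt^D$ times the mean, and this factor is at most $2$ when $t\le\tau\lambda^{52}$.

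(a) The diameter bound follows from Markov's inequality, and irrationality holds almost surely. Given two different pairs, choose a point that lies only in the first, and condition on all other points. If the lengths are at most $2n^2$ and differ by less than $n^{-2D-3}$, this point lies in a shell of volume at most $Cn^{-5}$. Take a union bound.

(b) Apply Markov's inequality to the total counts. For the upper bound on the shortest length, apply (2) and Chebyshev's inequality to a fixed cube of positive probability.

(c) The expected number of close pairs with a third point within $r^3$ is at most $C\lambda^{52D}n^{-1/2}$. The expected number of ways to choose two disjoint close pairs within $3r$ of each other is at most $C\lambda^{104D}n^{-1/2}$.

Cover the ball of radius $n^{1/(4D)}$ by $Cn^{3/4}$ cubes $Q$ of diameter $r$. Since $P(Q)(1-P(Q))^{n-2}\le1/(n-2)$, the probability that none of $x_3,\dots,x_n$ is within $r$ of $x_1$ is at most $Cn^{-1/(4D)}$. So the expected number of close pairs with no third point within $r$ is at most $C\lambda^{52D}n^{-1/(4D)}$.

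(d) A heavy cube satisfies $P(Q)^2/\operatorname{vol}(Q)\ge J^{-4D}\ge\lambda^{-1/5}$. Consider the total count and the counts in the heavy cubes, at the $O(\log\lambda)$ powers of two in $[\tau\lambda^{27},2\tau\lambda^{41}]$. Their means are at least $c\lambda^{26}$, so with high probability all are within a factor of two of their means. By monotonicity in $t$, each heavy cube then contains at least $(c\lambda^{-1/5}-C\lambda^{-1/3})n^2t^D$ pairs in the stated range.

(e) The first claim follows from (1). For the second, condition on $x_1$, and let $Q$ be the cube of diameter $1/\lambda$ centered there. By the Lebesgue differentiation theorem, $P(Q)/\operatorname{vol}(Q)\to f(x_1)>0$ almost surely. By (2), the expected number of pairs of other points in $Q$ with length at most $\tau\lambda^2$ tends to infinity. Chebyshev's inequality and dominated convergence show that $x_1$ is exceptional with probability $o(1)$. Now apply Markov's inequality. ■

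We record some consequences of typicality. The triples $e\cup\{\nu(e)\}$ of the close pairs are disjoint. Any three points have diameter greater than $\tau\lambda^{52}$. For a close pair, with its parameters computed in *any* subset of $X$ and with any cluster $B$ disjoint from it,
$$n^c\le N\le n^C,\qquad c\lambda\le L\le C\lambda,\qquad c\lambda\le g\le C\lambda .\tag{3}$$
Its kit therefore has at most $\lambda^3$ points, and $m=\log_2\lambda+O(1)$. By (a), different lengths in $X$ have different addresses. Since $s/\delta\ge n^c$, different values of $s$ also give different values of $\psi$.

The next lemma lets us treat $\theta$ as an independent random seed. For an early pair $\{a,b\}$, write $X'=X\setminus\{b\}$. Then $\rho$ is the distance from $a$ to the nearest other point of $X'$. Hence all items after the first are determined by $(X',a,N,\theta)$.

**Lemma 13** *Let $E$ be a property of $(X',a,N,\theta)$, and let $\varphi\geq0$ be measurable. Suppose that, whenever $(X',a,N)$ arises from an early pair of a typical sample, the set of $\theta\in[0,1)$ violating $E$ has measure at most $\varphi(X',a)$. Then the probability that $X$ is typical and some early pair violates $E$ is at most*
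$$C\lambda^{10D}\,\mathbb E\,\varphi(X\setminus\{x_2\},x_1).$$

**Proof** Take $a=x_1$ and $b=x_2$, and condition on $X'$. The positions of $b$ with a given value $N\geq1$ form a spherical shell around $a$. Under volume on this shell, $\theta$ has density proportional to $(N+\theta)^{-D-1}$. The violating positions thus occupy at most a fraction $2^{D+1}\varphi$ of the shell.

The relevant shells are disjoint and lie within distance $2\tau\lambda^{10}$ of $a$. Since $f$ is bounded, the conditional probability is at most $Cn^{-2}\lambda^{10D}\varphi$. Sum over ordered pairs. ■

For uniform $\theta$, the blocks $\theta_{i,u}$ are independent and uniform. Two of the blocks being compared coincide with probability at most $\lambda^3n^42^{-N}\le1/n$. Up to an event of this probability, we may therefore regard the $h_i$ as independent uniformly random orderings of the pairs of $X'$. The anchors are then independent uniform members of the pool. Given the anchors, the draws are independent uniform points of $(X'\setminus\{a\})\cap\operatorname{conv}Z$.

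**Lemma 14** *With high probability, the kits in $X$ of the early pairs are full and pairwise disjoint, and each satisfies $K\subseteq\operatorname{conv}Z$. Moreover, none of their draws belongs to a close pair or is the neighbour of one.*

**Proof** Fix $(X',a,N)$ as in Lemma 13. We have $c\tau\lambda^{29}\le w\le C\tau\lambda^{40}$, so the pool consists of close pairs that are not early. By Lemma 12(d), it has at least $c\lambda^{29D-1/4}$ members, and each heavy cube contains at least a fraction $c\lambda^{-1/4}$ of them. The anchors miss some heavy cube with probability at most $\lambda\exp(-c\lambda^{7/4})$. Otherwise $K\subseteq\operatorname{conv}Z$, and each draw has at least $n/3$ candidates.

Let $U$ be the union of the kits in $X'$ of the early pairs of $X'$. Then $|U|\le\lambda^{11D+3}$, and $U$ does not depend on $\theta$. The pairs in the pool are disjoint. So the probability that an anchor meets $U$ or repeats an earlier anchor is at most $C\lambda^{6-18D}$.

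Require also that each draw avoid $U$, the earlier draws, the point $\nu(e)$, and the close pairs of $X'$ together with their neighbours in $X'$. This fails with probability at most $\lambda^C/n$.

Lemma 13 now applies with $\varphi=C\lambda^{6-18D}$, and bounds the overall failure probability by $C\lambda^{6-8D}=o(1)$. The neighbour in $X$ of another close pair is either $b$ or its neighbour in $X'$. This proves everything except disjointness of different kits.

For that, let $e'\ne e$ be early. By what was just shown, the kit of $e'$ in $X$ avoids $b$. By heredity it equals the kit of $e'$ in $X'$, and so lies in $U$. The anchors and draws of $e$ therefore avoid it. The same holds with $e$ and $e'$ exchanged, and their two triples are disjoint. ■

### 5.4 Kits Learn the Limit

In this subsection, suppose that $G$ converges at $P$ to a hierarchy $\mathcal P$ of depth $k$. Write $P_\Gamma$ for $P$ conditioned on a cell $\Gamma$. Choose $\varepsilon>0$ such that, for $1\le j\le k$:

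- $W(P_\Gamma,P_{\Gamma'})\ge20\varepsilon$ for distinct $\Gamma,\Gamma'\in\mathcal P_j$;
- $W(P_\Gamma,\,uP_{\Gamma'}+(1-u)P_{\Gamma''})\ge20\varepsilon$ whenever $u\in[0,1]$, $\Gamma\in\mathcal P_{j-1}$, and $\Gamma',\Gamma''\in\mathcal P_j$ are not the two children of $\Gamma$.

The second condition can be met because such a mixture gives no mass to one child of $\Gamma$, and the distance is continuous in $u$.

Call a set $S$ *$\eta$-accurate* if, for each $j\le k$, the family $G_j(S)$ is within Hausdorff distance $\eta$ of $\{P_\Gamma:\Gamma\in\mathcal P_j\}$. If $S$ is $3\varepsilon$-accurate, each cluster of $G_j(S)$ is within $3\varepsilon$ of exactly one $P_\Gamma$, and we call $\Gamma$ its *label*. As there are at most $2^j$ clusters, labelling is a bijection. The label of a $3\varepsilon$-accurate batch $S$ is the label of $V_k(S)$. Here and below, accuracy is required for $1\le j\le k$.

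**Lemma 15** *Let $S,S'$ be $3\varepsilon$-accurate batches, and let $j\le k$. Then $\alpha(S,S')\ge j$ if and only if their labels lie in the same cell of $\mathcal P_j$.*

**Proof** The uniform distribution on a cluster is a mixture of those on its two children. So if a labelled cluster has label $\Gamma$ and its children have labels $\Gamma',\Gamma''$, convexity of $W$ puts $P_\Gamma$ within $6\varepsilon$ of a mixture of $P_{\Gamma'}$ and $P_{\Gamma''}$. Hence $\Gamma',\Gamma''$ are the children of $\Gamma$. The labels of $V_1(S),\dots,V_k(S)$ are therefore nested.

Let $\gamma\ge20\varepsilon$ be the least distance between the distributions of two cells of $\mathcal P_i$. Then $|\gamma_i(S)-\gamma|\le6\varepsilon$. If $V_i(S)$ and $V_i(S')$ have equal labels, their distance is at most $6\varepsilon<\gamma_i(S)/2$. Otherwise it is at least $\gamma-6\varepsilon>\gamma_i(S)/2$. ■

Call $S$ *sound* if $S\subseteq K$ and $S$ is $\varepsilon$-accurate. Call it *faithful to $x$* if it is sound and both of the following hold:

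- the cluster of $G_k(S)$ containing $\mathrm{nn}_S(x)$ has a label that contains $x$;
- every other point of $S$ is farther from $x$ than $\mathrm{nn}_S(x)$ by more than $2/\lambda$.

**Lemma 16** *Let $m=\log_2\lambda+O(1)$, and let $S\sim P^m$ and $x\sim P$ be independent. Then $S$ is faithful to $x$ with high probability.*

**Proof** By (1), $S\subseteq K$ with high probability.

For each $\Gamma\in\mathcal P_j$, some cluster of $G_j(S)$ differs from $\Gamma\cap S$ in $o(m)$ points, in probability. Call these points *misplaced*. Since $P$ has a finite mean, the uniform distribution on $\Gamma\cap S$ converges to $P_\Gamma$ in $W$. For every $u$, the total norm of the misplaced points is at most
$$u\cdot o(m)+\sum_{y\in S}\|y\|\,\mathbf 1[\|y\|>u],$$
so it is $o(m)$ in probability. The corresponding cluster therefore also converges to $P_\Gamma$. These $2^j$ clusters exhaust $G_j(S)$. Thus $S$ is sound with high probability, with the expected labels.

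Let $O$ be the ball of radius $um^{-1/D}$ around $x$, and let $\Gamma\in\mathcal P_k$ contain $x$. By Lebesgue differentiation, for $P$-almost every $x$, we have $mP(O\setminus\Gamma)\to0$, while $mP(O)$ tends to a positive multiple of $u^Df(x)$. Since $f$ is bounded and $x$ is independent of $S$, the ball $O$ contains a misplaced point with probability $o(1)$ for fixed $u$. Letting $m\to\infty$ and then $u\to\infty$ shows that, with high probability, $\mathrm{nn}_S(x)$ lies in $\Gamma$ and is not misplaced.

Finally, take independent $y,y'\sim P$, and distinguish whether $\|x-y\|$ exceeds $\lambda^{1/D}$. Markov's inequality and the volume of a shell give
$$\Pr\big[\,\big|\|x-y\|-\|x-y'\|\big|\le2/\lambda\,\big]\le C\lambda^{-1/D}.$$
A union bound over the $m^2$ pairs finishes the proof. ■

Call $x\in K$ *safe* if $S\sim P^m$ is faithful to $x$ with probability at least $0.95$, for each of the $O(1)$ values of $m$ allowed by (3). By Lemma 16 and Markov's inequality, all but $o(n)$ points of $X$ are safe with high probability.

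**Lemma 17** *With high probability, the kit of every early pair has a $3\varepsilon$-accurate representative, and satisfies the following for every safe $x\in X$ outside the kit.*

1. *If $x$ occupies a location in the territory, then the label of the representative contains $x$.*
2. *If $d(a,x)\le1/\lambda$, then $x$ occupies a location in the territory.*

**Proof** We first show that, with high probability, every early pair has two properties:

(i) at most $2^{-k}T/20$ batches are not sound;

(ii) for every safe $x\in X$ outside the kit, at least $0.9T$ batches are faithful to $x$.

Let $\hat y_i$ minimize $h_i(d(a,y))$ over all of $X'\setminus\{a\}$, and group these points into *ideal* batches. On the event of Lemma 14, $\hat y_i\in K$ implies $y_i=\hat y_i$. So every sound ideal batch is an actual batch, and a safe point outside the kit is not one of the $\hat y_i$. It suffices to prove (i) and (ii) for ideal batches, and for points of $X'\setminus\{a\}$ outside them.

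For each possible $L$, let $\varphi_L(X',a)$ be the probability that $Tm$ independent uniform choices from $X'\setminus\{a\}$ repeat a point or violate these versions of (i) or (ii). Average over $X'$. Given distinct chosen indices, the ideal batches are independent samples from $P^m$, and are independent of the remaining points. Lemma 16, Hoeffding's inequality and a union bound over $x$ give
$$\mathbb E\,\varphi_L\le\frac{(Tm)^2}{n-2}+ne^{-cT}\le n^{-1/2}.$$
Apply Lemma 13 with $\varphi=1/n+\sum_L\varphi_L$, where the sum has $O(\lambda)$ terms. This proves (i) and (ii).

Fix $1\le j\le k$. Sound batches form a majority and are pairwise within $2\varepsilon$ in $\Delta_j$, so their $j$-scores are at most $2\varepsilon$. By (i), every batch of larger score is marked. An unmarked batch is therefore within $2\varepsilon$ of a majority of the batches, and hence of a sound one. So all unmarked batches are $3\varepsilon$-accurate.

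Suppose that $x$ occupies a location in the territory. At least $0.7T$ batches are unmarked, are faithful to $x$, and satisfy $\mathrm{nn}_S(x)=\mathrm{nn}_S(a)$. Their labels all contain $x$, so by Lemma 15 any two of them have agreement at least $k$. By its choice, the representative has agreement at least $k$ with more than $T/2$ unmarked batches. One of these is among the $0.7T$ batches above, and Lemma 15 gives claim 1.

If $d(a,x)\le1/\lambda$, then $\mathrm{nn}_S(a)=\mathrm{nn}_S(x)$ for every batch faithful to $x$. Since $x\in K\subseteq\operatorname{conv}Z$, claim 2 follows from (ii). ■

### 5.5 The Execution Follows the Limit

The remaining argument is deterministic. Put
$$t_1=\tau\lambda^{39},\qquad t_2=\tau\lambda^{48},\qquad t_3=\tau\lambda^{52}.$$
By *time $t$* we mean the first stage of an execution at which no pair of clusters has linkage at most $t$. A *leader* is a pair of length at most $\tau\lambda^8$. In particular, leaders are early.

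**Lemma 18** *Suppose that $X$ is typical and satisfies the conclusion of Lemma 14. Then the execution of $\ell_G$ is unique and has the following properties.*

1. *At time $t_1$, the kit in $X$ of each leader is a current cluster. From then on, a cluster headed by a leader has that leader's kit, and keeps its head whenever it is the senior party to a merge.*
2. *Between times $t_1$ and $t_2$, clusters headed by leaders take part only in merges by R4.*
3. *Up to time $t_3$, rule R6 is not used, and clusters not headed by leaders have at most $\lambda^3+2$ points.*
4. *From time $t_3$ on, all clusters are headed by leaders, and all linkage values are given by R6.*

**Proof** Before time $t_3$, two singletons merge only if they form a close pair. We call this the *birth* of the pair. Every non-singleton cluster thus has a close head, and (3) applies to it. Any three points have diameter greater than $t_3$, and every cluster is at distance at least $r^3$ from the head of another. So all other merges before time $t_3$ are due to bids. By (3), $\max(g,\beta)=\beta$ except in R1.

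*Uniqueness.* Consider any stage at which all heads are close. Each linkage value is either a distance between the two clusters or a rational multiple of the length of the senior head. By Lemma 12(a), a tie can occur only between two bids of the same senior cluster. In R2 and R3, different candidates have different addresses and hence different bids. In the other rules, $\max(g,\beta)$ has fractional part $\psi$, which differs between candidates. So there are no ties. Claim 4 will show that this argument covers all stages.

*Claim 1.* Values given by R4–R6 are at least $c\tau\lambda^{44}>t_1$. So are, up to the weaker bound $c\tau\lambda^{40}>t_1$, the values given by R2 or R3 when the head is not early. We show by induction that each merge before time $t_1$ is of one of three kinds:

- a birth;
- a close pair that is not an anchor of an early pair absorbs its neighbour in $X$;
- an initial segment of the kit in $X$ of an early pair absorbs its next item.

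Assume this for the merges so far. By Lemma 14, an initial segment of the kit of an early pair $e$ has head $e$. By heredity it is partial, unless it is $e$ itself or the full kit.

While this kit is not yet assembled, some available merge has value below $3\delta L^{30}$, in the parameters of $e$. Indeed, if $e$ is unborn, its birth has value $\delta$. If the next item is an unborn anchor, its birth has value at most $w$. Otherwise, by Lemma 14 and the induction hypothesis, the next item is a current cluster, and R1, R2 or R3 applies to it.

Suppose that the next merge uses R1, with senior pair $e'$. The point $\nu(e')$ is still a singleton and has the least value of $g$, so it is the point absorbed. If $e'$ were an anchor of an early pair $e$, the value would be at least $c\lambda w/\sqrt L>3\delta L^{30}$, in the parameters of $e$. This contradicts the preceding paragraph.

Suppose that the next merge uses R2 or R3. Its value is at least $2\delta L^{30}>w$, so the next item is not an unborn anchor. The next item is therefore a current cluster. It has the least rank among all candidates in $X$, so it is the cluster absorbed. This completes the induction.

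A leader has $3\delta L^{30}\le C\tau\lambda^{38}<t_1$, so its kit is assembled by time $t_1$. Every pair shorter than a leader is itself a leader, and already lies inside a cluster. A merge therefore cannot create a pair shorter than a senior head that is a leader. Heredity gives the rest of the claim.

*Claim 2.* Values given by R5 and R6 are at least $c\tau\lambda^{49}>t_2$. Rules R1–R4 absorb only singletons and pairs, and among them only R4 applies to a complete senior cluster.

*Claim 3.* Values given by R6 are at least $c\tau\lambda^{59}>t_3$. If the senior head is not a leader, values given by R4 and R5 are at least $c\tau\lambda^{53}>t_3$. A non-singleton cluster containing no leader is therefore formed by a birth or by R1–R3, and has at most $\lambda^3+2$ points. By (3), it is not active.

*Claim 4.* Let $A_0$ be the current cluster containing the shortest pair of $X$. It is complete and senior to every other cluster. By R5, its linkage to any cluster that is not active is at most $C\tau\lambda^{51}<t_3$. At time $t_3$, all other clusters are therefore active, and hence headed by leaders. Subsequent merges preserve this property.

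Rule R6 thus applies to every pair of clusters. It gives a value at most $\tau\lambda^C2^{C\sqrt\lambda}<r^3$, whereas $d_{\max}\ge r^3$. ■

**Proof of Theorem 6** Admissibility is Lemma 11, and part 1 follows from Lemmas 12, 14 and 18.

For part 2, assume also the conclusion of Lemma 17, and that all but $o(n)$ points are safe. Give each cluster headed by a leader the label of its representative.

By Lemma 12(e), all but $o(n)$ points $x$ are safe, lie outside all early kits, and are within $1/\lambda$ of both points of a pair of length at most $\tau\lambda^2$. This pair is a leader. By Lemma 17, rule R4 offers a merge of its cluster with $\{x\}$ at value at most $C\tau\lambda^{47}<t_2$. So $x$ is not a singleton at time $t_2$.

There are at most $\lambda^{53D}$ non-singleton clusters at that time. Those that are not active have at most $C\lambda^4$ points each. Hence all but $o(n)$ points are safe points that have been absorbed, through R4, by a cluster that is active at time $t_2$. By Lemma 17, each such point belongs to the label of its cluster.

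An active cluster can be the junior party only in R6, so these labels are unchanged at time $t_3$. For $\Gamma\in\mathcal P_j$, let $U_\Gamma$ be the union of the clusters at time $t_3$ whose labels lie in $\Gamma$. We have shown that
$$|U_\Gamma\,\triangle\,(\Gamma\cap X)|=o(n).$$
In particular, with high probability no $U_\Gamma$ is empty.

It remains to follow the merges by R6. Fix $1\le j\le k$. By (3),
$$\alpha\ge j\ \Longrightarrow\ \ell_G\le\tau\lambda^C\,2^{C\lambda^{1/(j+2)}},\qquad\qquad \alpha<j\ \Longrightarrow\ \ell_G\ge\tau\,2^{c\lambda^{1/(j+1)}} .$$
The first bound is smaller than the second for large $n$. By Lemma 15, as long as two clusters have labels in a common cell of $\mathcal P_j$, the next merge joins two such clusters. The merged cluster keeps one of the two labels.

The execution therefore passes through the clusterings $\{U_\Gamma:\Gamma\in\mathcal P_j\}$ for $j=k,k-1,\dots,0$. Each cell above depth $k$ has exactly two children, so these are the depth-$j$ clusterings of the dendrogram. ■

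## 6. Divisive Algorithms

Bisecting k-means splits each cluster by an optimal 2-means partition. On generic data sets we break ties by a fixed rule based on the order of the distances.

The same recursion can be applied to a distribution with a density and a finite second moment. One splits along the bisector of the two optimal centers, and continues with the two conditional distributions. We say that $P$ has *unique splits to depth $k$* if the optimal pair of centers is unique throughout the first $k$ rounds.

**Corollary 19** *There is an admissible linkage function with the following property. Let $P$ be regular, with a finite second moment and unique splits to depth $k$. Then, with high probability, for each $j\le k$, its depth-$j$ clustering of $X_n$ and that of bisecting k-means differ in the assignment of $o(n)$ points.*

**Proof** By Theorem 6, it suffices to show that bisecting k-means converges to the hierarchy obtained from $P$. We use the argument of Pollard (1981), with induction on the depth.

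Suppose that a cluster differs from $\Gamma\cap X_n$ in $o(n)$ points. As in Lemma 16, with squared norms, its uniform distribution converges in probability to $P_\Gamma$ in the quadratic Wasserstein metric. For any fixed centers, the square root of the mean 2-means cost is 1-Lipschitz in this metric. The empirical optimal centers are therefore asymptotically optimal for $P_\Gamma$.

An asymptotically optimal sequence of centers is bounded. Indeed, if a center escaped to infinity, the limiting cost would be at least the 1-means cost, which is strictly larger than the 2-means cost. By uniqueness, the centers converge to the optimal pair. Its bisector has probability zero, so the two children converge as well. ■

For example, splitting the uniform distribution on $[0,1]$ at $u$ has cost $(u^3+(1-u)^3)/12$, which is minimized only at $u=1/2$. So on uniform samples from any interval, this one linkage function recovers the halves, the quarters, and the dyadic partition of every fixed depth.

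### 6.1 Necessity of Both Relaxations

We first allow errors but drop randomness. The disagreement can then be total.

**Theorem 20** *For every admissible $\ell$ and every sufficiently large even $n$, there is a set of $n$ points in $\mathbb R^{n/2+1}$ with the following property. For every non-singleton cluster $V$ of any execution, and every non-root cluster $U$ of bisecting k-means, $|V\triangle U|\ge|U|$.*

**Proof** Let $\ell_0(t)$ be the linkage of two singletons at distance $t$. This function is non-decreasing. It is not constant, since otherwise any two of three points could be merged first, contrary to richness. Choose $s<s'$ with $\ell_0(s)<\ell_0(s')$. For orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{n/2}$, take the points
$$s'\mathbf e_i\pm\tfrac s2\,\mathbf e_0,\qquad1\le i\le n/2.$$
The minimizing pairs at the first step are exactly the $n/2$ disjoint twin pairs. By Definition 3, all of them are merged. So every non-singleton cluster has equally many points of each sign.

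For a 2-clustering, let $v\in\mathbb R^n$ be a unit vector that is constant on each cluster and has coordinate sum zero. The 2-means cost is the total sum of squares about the mean, minus $\|\sum_xv_xx\|^2$. Let $u$ be the inner product of $v$ with the normalized vector of signs. The part of $v$ that is symmetric under exchanging twins has squared norm at most $1-u^2$. Hence
$$\Big\|\sum_xv_xx\Big\|^2\le2s'^2(1-u^2)+\frac{ns^2}4u^2,$$
with equality when $u=\pm1$. For $n>8(s'/s)^2$, the split by sign is therefore the unique optimum.

Thus all points of $U$ have the same sign. It follows that $|V\cap U|\le|V\setminus U|$, which is the claim. ■

We now keep randomness but drop the errors. The example is a thickening of the four-point example of Ackerman and Ben-David. We argue directly from executions, because their locality property, read literally, can fail for clusters that are never present at the same step. For instance, complete linkage on $\{0,2,3.5,4.5\}$ has the clusters $\{0,2\}$ and $\{3.5\}$, but on $\{0,2,3.5\}$ it first merges $2$ with $3.5$.

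**Theorem 21** *There are regular distributions $P,P'$ on the line, at which bisecting k-means converges to hierarchies of depth two and one respectively, with the following property. If a linkage function converges at $P'$ to the limit of bisecting k-means, then with high probability none of its executions on a sample from $P$ has exactly the depth-one and depth-two clusterings of bisecting k-means.*

**Proof** Let $P$ be uniform on the intervals of radius $\eta$ around $1,3,4,6$, and let $P'$ be uniform on those around $1,3,4$. Write $X^i$ for the sample points near $i$.

The sets $\{1,3,4,6\}$, $\{1,3\}$, $\{4,6\}$ and $\{1,3,4\}$ have unique optimal centers, with bisectors $3.5$, $2$, $5$ and $2.25$. By the continuity of optimal centers shown in Corollary 19, we can fix $\eta$ so small that the following hold with high probability. At $P$, bisecting k-means splits $X^1\cup X^3$ from $X^4\cup X^6$, and then separates the four groups. At $P'$, it splits $X^1$ from $X^3\cup X^4$.

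Suppose that an execution on a sample $X$ from $P$ has exactly these top two clusterings, and forms $X^1\cup X^3$ no later than $X^4\cup X^6$. Before that step, no merge joins points of $X^6$ to other points. Delete $X^6$, and omit the steps that become empty. What remains, up to the formation of $X^1\cup X^3$, is the beginning of an execution on $X\setminus X^6$. This also holds if the two unions form at the same step, since only three clusters then remain after the deletion.

In this execution, $X^1\cup X^3$ lies on one side of the top split. But given its size, which tends to infinity, $X\setminus X^6$ is an i.i.d. sample from $P'$. By convergence at $P'$, this event has probability $o(1)$. The other order of the two unions is handled by the reflection $x\mapsto7-x$, which preserves $P$ and all distances. ■

## 7. Conclusions

The separation between linkage-based algorithms and bisecting k-means can be strengthened to total disagreement on worst-case inputs of growing dimension, and to the failure of exact agreement on random inputs. It cannot be strengthened to a difference in limits at regular distributions. There, every limit of a representation independent, scale invariant algorithm is also the limit of an admissible linkage function, and one function serves for all these distributions.

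A statistical distinction between the two paradigms must therefore rest on requirements beyond monotonicity, invariance and richness. Our linkage function is discontinuous and depends heavily on within-cluster distances. We leave open which limits remain attainable when either feature is forbidden, and how few points a linkage function must misplace.
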